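\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}

\title{The price of heavy tails for non-linear multi-armed bandits:\\ a tight transfer law for regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for heavy-tailed bandits are usually proved for one class of losses at a time. We determine what a regret bound under bounded noise implies about heavy tails for an \emph{arbitrary} class. Suppose that the class admits adversarial regret $CT^{\beta}$ under bounded noise, and that at most $m$ of its arms can be optimal. If the observations have only a moment of order $1+\alpha$ and carry adversarial noise of size $\Delta$, we show that the average regret is at most
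\[
C\Big(\Delta+\min\Big\{\big(\tfrac{\ln m}{T}\big)^{\frac{\alpha}{1+\alpha}},\;T^{-\frac{\alpha}{1+2\alpha}}\Big\}\Big)^{2(1-\beta)}
\]
up to a factor $O(\log T)$. For $m\ge T^3$ we construct classes that match this bound, up to logarithms of $T$, in all parameters at once. In particular, under finite variance the rate $\sqrt T$ becomes $\min\{\sqrt{T\ln m},\,T^{2/3}\}$ in the worst case. So with polynomially many arms an adversarial $\sqrt T$ rate always survives finite variance. We show that a stochastic $\sqrt T$ rate need not: with polynomially many arms it can deteriorate to $T^{3/5}$.
\end{abstract}

\section{Introduction}

\subsection{Multi-armed bandits with heavy tails}

In a multi-armed bandit (MAB) problem an agent repeatedly picks an arm and sees a noisy loss of that arm only. In a structured, or non-linear, problem the vector of mean losses belongs to a known class, so one arm can carry information about the others. The vector is fixed in the stochastic setting and may change every round in the adversarial setting.

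Most of the theory assumes bounded or sub-Gaussian noise. Bubeck, Cesa-Bianchi and Lugosi \cite{BCL} replaced this assumption by a bound on the moment of order $1+\alpha$, where $\alpha\in(0,1]$. For unstructured arms the regret then grows as $T^{1/(1+\alpha)}$, and finite variance is as good as sub-Gaussian noise.

\subsection{Algorithms for particular classes}

The same exponent was later obtained for adversarial MAB \cite{HDH} and for linear bandits \cite{SYKL,TSJ}. Finite variance also suffices for classes with small eluder dimension and covering number \cite{YJAZ}.

Our starting point is the work of Dorn, Kornilov, Kutuzov, Nazin, Gorbunov and Gasnikov \cite{Dorn}. They apply clipping both to MAB and to convex losses, and in the convex case they allow an additional adversarial noise of size $\Delta$. After their smoothing parameter is tuned, their three bounds on the average regret depend on $T$ and $\Delta$ as
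\begin{equation}\label{eq:pattern}
\big(\Delta+T^{-\frac{\alpha}{1+\alpha}}\big)^{2(1-\beta)}.
\end{equation}
Here $\beta=1/2$ for MAB (with $\Delta=0$), $\beta=2/3$ for smooth convex losses and $\beta=3/4$ for Lipschitz convex losses. In each case $T^\beta$ is the regret of the underlying method under bounded noise. This suggests a question. Is \eqref{eq:pattern} a law that holds for every class of losses, and if it is not, what replaces it?

\subsection{Results for general classes}

Hanneke and Wang \cite{HW1,HW2} characterize the classes that can be learned at all, and show in \cite{HW1} that the characterization extends to unbounded noise. This does not determine the rates. Foster, Rakhlin, Sekhari and Sridharan \cite{FRSS} bound adversarial regret from both sides by a convexified decision-estimation coefficient. Their upper bound contains the logarithm of the number of decisions, and their lower bound does not. We show that a real difference between bounded and heavy-tailed noise can occupy a gap of this kind.

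\subsection{Our contributions and related works}

Consider a class with adversarial regret $CT^\beta$ under bounded noise, in which at most $m$ arms can be optimal. Put
\begin{equation}\label{eq:eps}
\eps_1=\Delta+\Big(\frac{\ln m}{T}\Big)^{\frac{\alpha}{1+\alpha}},\qquad
\eps_2=\Delta+T^{-\frac{\alpha}{1+2\alpha}},\qquad
\eps_*=\min\{\eps_1,\eps_2\}.
\end{equation}
Our main result, Theorems~\ref{th:few}--\ref{th:lower}, is that the largest possible minimax regret of such a class under heavy tails is
\begin{equation}\label{eq:main}
T\cdot\min\big\{1,\;C\eps_*^{\,2(1-\beta)}\big\},
\end{equation}
up to a factor $O(\log T)$ on each side. The lower bound requires $m\ge T^3$, and that $C$ and $T$ exceed absolute constants.

Thus \eqref{eq:pattern} holds for every class when $\ln m$ is small, and it fails by a power of $T$ in general. A class with regret $O(\sqrt T)$ under bounded noise can have regret $\widetilde\Omega(T^{2/3})$ under finite variance, and this is the worst that can happen. Theorem~\ref{th:stoch} shows that the positive part needs an adversarial guarantee as its hypothesis. A stochastic guarantee can fail to transfer even when the total number of arms is polynomial in $T$.

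\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Class & Bounded noise & Heavy tails\\ \hline\hline
Unstructured arms \cite{BCL,HDH,Dorn} & $T^{1/2}$ & $T^{\frac1{1+\alpha}}$\\
Smooth convex, method of \cite{Dorn} & $T^{2/3}$ & $T^{1-\frac{2\alpha}{3(1+\alpha)}}$\\
Lipschitz convex, method of \cite{Dorn} & $T^{3/4}$ & $T^{1-\frac{\alpha}{2(1+\alpha)}}$\\ \hline
Worst class, adversarial, $m=\mathrm{poly}(T)$ & $T^\beta$ & $\widetilde\Theta\big(T^{1-\frac{2\alpha(1-\beta)}{1+\alpha}}\big)$\\
Worst class, adversarial, any $m$ & $T^\beta$ & $\widetilde\Theta\big(T^{1-\frac{2\alpha(1-\beta)}{1+2\alpha}}\big)$\\
Worst class, stochastic, $\mathrm{poly}(T)$ arms & $T^{1/2}$ & $\widetilde\Omega\big(T^{\frac{2+\alpha}{2+3\alpha}}\big)$\\ \hline
\end{tabular}
\caption{Growth of the regret in $T$ for $\Delta=0$. The last three rows are proved here.}
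\end{table}

Several ingredients are borrowed. Algorithm~\ref{alg:few} is a form of exploration by optimization \cite{LG}, in the Hellinger version of \cite{FRSS}. Lemma~\ref{lem:explore} is a two-point argument of the kind used in \cite{FRSS,FGH}. Batching a bandit algorithm is standard \cite{ADT}, and was used against symmetric heavy tails in \cite{ZHYW}. The lower bounds use an observation of Gavinsky, Lee, Santha and Sanyal \cite{GLSS}: many weakly biased bits produce a string correlated with a hidden one, while a few exact bits do not. Ben-David and Blais \cite{BB} used such a string as an address in a table. We turn this device into a bandit class that has small regret against \emph{every} loss sequence and at \emph{every} horizon under bounded noise, and whose difficulty under heavy tails is set by $\ln m$. Theorem~\ref{th:stoch} also hides a graph behind random labels, as in \cite{CCDFGS}.

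The bound \eqref{eq:main} is tight in the worst case over classes, and particular classes can do better. Our algorithms know $T$, $\alpha$, $\Delta$ and the class. We make no claim about the running time of Algorithm~\ref{alg:few}.

\subsection{Paper organization}

Section~\ref{sec:prelim} states the problem. Sections~\ref{sec:few} and~\ref{sec:batch} prove the upper bounds with $\eps_1$ and $\eps_2$, respectively. Section~\ref{sec:lower} presents the hard classes, and Section~\ref{sec:proofs} contains their analysis.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Throughout, $\alpha\in(0,1]$, $\beta\in[1/2,1)$, $\Delta\in[0,1]$, $C\ge1$, $T\ge2$ and $m\ge3$. We write
\[
p=1+\alpha,\qquad q=\frac{1+\alpha}{\alpha}\ge2,\qquad \kappa=2(1-\beta)\in(0,1],\qquad \ell=\ln(eT).
\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides logarithms of $T$ and of the dimension. Let $[K]=\{1,\dots,K\}$, $z^+=\max\{z,0\}$ and $\clip(z,\lambda)=\max\{-\lambda,\min\{z,\lambda\}\}$. For a distribution $\pi$ on arms, $\|f\|_\pi^2=\sum_a\pi(a)f(a)^2$. The squared Hellinger distance is $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$.

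\subsection{Non-linear MAB problem}

Let $\cA$ be a finite set of arms and let $\cF\subset[-\frac12,\frac12]^{\cA}$ be a known class with closed convex hull $\cG$. Before the game the environment fixes $f_1,\dots,f_T\in\cF$ and a law of the observation for each round and arm. In round $t$ the agent picks $A_t$ and sees a fresh sample $Y_t$ from the corresponding law. The regret is
\[
\cR_T=\sum_{t=1}^Tf_t(A_t)-\min_{u\in\cA}\sum_{t=1}^Tf_t(u).
\]
The environment is \emph{stochastic} if neither $f_t$ nor the laws depend on $t$. In that case $\cR_T\ge0$.

We say that $\cF$ has \emph{at most $m$ competitors} if some set $\cU\subset\cA$ with $|\cU|\le m$ contains a minimizer of every function in $\cG$. One can always take $\cU=\cA$.

The noise model is that of \cite{Dorn}, with the moment bound normalized to one.

\begin{assumption}[Heavy tails and adversarial noise]\label{as:heavy}
If $A_t=a$, then $Y_t=X_{t,a}+\delta_t(a)$, where $\E X_{t,a}=f_t(a)$, $\E|X_{t,a}|^{1+\alpha}\le1$ and $|\delta_t(a)|\le\Delta$.
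\end{assumption}

Given $A_t=a$, we then have $\E|Y_t|^p\le2^p\le4$, and therefore
\begin{equation}\label{eq:bias}
|\E\clip(Y_t,\lambda)-f_t(a)|\le\Delta+4\lambda^{-\alpha}.
\end{equation}

Our benchmark is \emph{sign feedback}, where $Y_t\in\{-1,1\}$ has mean $f_t(A_t)$. An observation in $[-1,1]$ can be rounded to a sign without bias. So a guarantee for sign feedback is the same as a guarantee for all unbiased observations in $[-1,1]$.

\begin{assumption}[Rate under bounded noise]\label{as:rate}
For each horizon $N\le T$ there is a strategy $\mathsf B_N$ such that, under sign feedback, $\E\cR_N^+\le CN^\beta$ for all $f_1,\dots,f_N\in\cF$.
\end{assumption}

The usual high-probability regret bounds imply a bound on $\E\cR_N^+$. We prove our upper bounds for $\E\cR_T^+$ and our lower bounds for the smaller quantity $\E\cR_T$.

\begin{lemma}\label{lem:hull}
Under sign feedback, a strategy with $\E\cR_N\le R$ on all sequences from $\cF$ has the same bound on all sequences from $\cG$. A strategy with $\E\cR_N^+\le R$ on $\cF$ has $\E\cR_N^+\le R+\sqrt N$ on $\cG$.
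\end{lemma}

\begin{proof}
Let $g_1,\dots,g_N$ be finite mixtures of elements of $\cF$, and let $u$ minimize $\sum_tg_t$. Draw $f_t\in\cF$ independently with $\E f_t=g_t$. The strategy then sees sign feedback for $(g_t)$. Its regret for $(g_t)$ is at most its regret for $(f_t)$ plus $\sum_t[(g_t-f_t)(A_t)-(g_t-f_t)(u)]$. This sum is a martingale with mean zero and variance at most $N$. The closure is covered by continuity.
\end{proof}

\section{Forecaster with clipping for classes with few competitors}\label{sec:few}

The algorithm of this section keeps a probability vector $x_t$ on $\cU$. It does not run the strategies $\mathsf B_N$. They serve only to show that a good move exists in every round.

Let $\lambda=\lceil(4T)^{1/\alpha}\rceil$ and $\cZ=\{-\lambda,\dots,\lambda\}$. Let $Z_t\in\cZ$ be the unbiased random rounding of $\clip(Y_t,\lambda)$ to a neighbouring integer. Call a pair $(f,P)$ \emph{admissible} if $f\in\cG$ and $P=(P_a)_{a\in\cA}$ are laws on $\cZ$ with
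\[
\sum_z|z|^pP_a(z)\le3^p,\qquad\Big|\sum_zzP_a(z)-f(a)\Big|\le\Delta+\frac1T\qquad\text{for all }a.
\]
The admissible pairs form a compact convex set. By \eqref{eq:bias} and $|Z_t|\le|Y_t|+1$, the function $f_t$ and the laws of $Z_t$ form an admissible pair.

A \emph{move} is a pair $(a,x')$, where $a$ is an arm and $x'=(x'_z)_{z\in\cZ}$ is a family of strictly positive probability vectors on $\cU$.

\begin{algorithm}[H]
\caption{Forecaster with clipping}\label{alg:few}
\begin{algorithmic}[1]
\REQUIRE Clipping level $\lambda$, uniform distribution $x_1$ on $\cU$.
\FOR{$t=1,\dots,T$}
\STATE Draw a move $(A_t,x')$ from the distribution $\mathsf M(x_t)$ of Lemma~\ref{lem:move}.
\STATE Play $A_t$, observe $Y_t$, and round $\clip(Y_t,\lambda)$ to $Z_t$.
\STATE Set $x_{t+1}=x'_{Z_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:explore}
Let Assumption~\ref{as:rate} hold, $g\in\cG$, $N\le T$ and $r=CN^{-\kappa/2}$. There is a distribution $\pi$ on $\cA$ such that $\langle\pi,g\rangle-\min g\le r$ and, for every $f\in\cG$,
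\[
\min f\le\min g-5r\quad\Longrightarrow\quad\|f-g\|_\pi^2\ge\frac1{16N}.
\]
\end{lemma}

\begin{proof}
Let $\Prob_f$ be the law of a run of $\mathsf B_N$ on the constant sequence $f$. Let $\hat\pi$ be the empirical distribution of its arms, and put $\pi=\E_g\hat\pi$. The first claim follows from Lemma~\ref{lem:hull}.

Suppose that $\|f-g\|_\pi^2<1/(16N)$. The $\chi^2$-divergence between signs with means $g(a)$ and $f(a)$ is $(g(a)-f(a))^2/(1-f(a)^2)$. By the chain rule, $\mathrm{KL}(\Prob_g\|\Prob_f)\le\frac43N\|f-g\|_\pi^2<\frac1{12}$. By Pinsker's inequality the total variation distance is below $1/4$.

By Lemma~\ref{lem:hull} and Markov's inequality, the event $\langle\hat\pi,f\rangle-\min f\ge4r$ has probability at most $1/4$ under $\Prob_f$. Hence it has probability less than $1/2$ under $\Prob_g$. Also $\E_g\langle\hat\pi,|f-g|\rangle\le1/(4\sqrt N)\le r/4$, so $\Prob_g(\langle\hat\pi,|f-g|\rangle\ge r)\le1/4$. Some realization avoids both events, and for it $\min g\le\langle\hat\pi,g\rangle<\min f+5r$.
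\end{proof}

\begin{lemma}\label{lem:hell}
If two laws $P,Q$ on $\cZ$ have $p$-th absolute moments at most $3^p$, then their means differ by at most $6\,(H^2(P,Q))^{1/q}$.
\end{lemma}

\begin{proof}
By H\"older's inequality,
\[
\sum|z|\,|P-Q|\le\Big(\sum|z|^p(P+Q)\Big)^{1/p}\Big(\sum\frac{|P-Q|^q}{(P+Q)^{q-1}}\Big)^{1/q}.
\]
The first factor is at most $3\cdot2^{1/p}$. Since $q\ge2$, the last sum is at most $\sum(P-Q)^2/(P+Q)\le2H^2(P,Q)$.
\end{proof}

Put $J=\lfloor\log_2T\rfloor$, $\iota=(\ln m)/T$ and $\rho=300\,JC\eps_1^\kappa$. Note that $T^{-1/2}\le\iota^{1/q}\le\eps_1$ and $\Delta+1/T\le\eps_1$.

\begin{lemma}\label{lem:move}
Let Assumption~\ref{as:rate} hold. For every strictly positive probability vector $x$ on $\cU$ there is a finitely supported distribution $\mathsf M(x)$ on moves such that, for all $u\in\cU$ and all admissible $(f,P)$,
\begin{equation}\label{eq:move}
\E[f(a)-f(u)]\le\rho+\frac{8\rho}{\iota}\,\E\Big[1-\frac{x(u)}{x'_Z(u)}\Big],
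\end{equation}
where $(a,x')\sim\mathsf M(x)$ and $Z\sim P_a$.
\end{lemma}

\begin{proof}
\textit{Step 1: duality.} Consider the game whose payoff is the left side of \eqref{eq:move} minus the right side. For a fixed move and a fixed $u$ the payoff is affine in $(f,P)$. So a mixed strategy of the opponent is described by a law $\nu$ on $\cU$ and one admissible pair $(f_u,P_u)$ for each $u$. The payoff is linear in the vector $(\nu(u),\nu(u)f_u,\nu(u)P_u)_{u\in\cU}$, which ranges over a compact convex set of finite dimension. By the minimax theorem, it suffices to show that against each such vector the infimum of the payoff over moves is at most $-\rho/75$. Fix one, let $u\sim\nu$, and put
\[
g=\E f_u\in\cG,\qquad\bar P_a=\E P_{u,a},\qquad I_a=\E H^2(P_{u,a},\bar P_a).
\]

\textit{Step 2: the forecast.} Fix an arm $a$ and let $\nu_z$ be the posterior law of $u$ given $Z=z$. Take $x'_z(u)$ proportional to $\sqrt{x(u)\nu_z(u)}$. Its zero entries are used with probability zero, so strictly positive vectors approach the same payoff. We have
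\[
\E\Big[\frac{x(u)}{x'_z(u)}\,\Big|\,Z=z\Big]=\Big(\sum_u\sqrt{x(u)\nu_z(u)}\Big)^2\le1-\tfrac12H^2(\nu_z,x).
\]
By convexity $H^2(\nu,x)\le\E H^2(\nu_Z,x)$, and the triangle inequality gives $\E H^2(\nu_Z,\nu)\le4\,\E H^2(\nu_Z,x)$. Both $\E H^2(\nu_Z,\nu)$ and $I_a$ equal the squared Hellinger distance between the law of $(u,Z)$ and the product of its marginals. Hence
\begin{equation}\label{eq:gain}
\E\big[1-x(u)/x'_Z(u)\big]\ge I_a/8.
\end{equation}

\textit{Step 3: the arm.} For $0\le j\le J$ put
\[
h_u=\min g-f_u(u),\qquad r_j=C2^{-j\kappa/2},\qquad w_j=\nu(h_u\ge5r_j).
\]
Note that $h_u\le1<5r_0$. If $j\ge1$ is the first index with $h_u\ge5r_j$, then $h_u<5r_{j-1}\le8r_j$. Now fix the index $j\in[J]$ that maximizes $w_jr_j$. It follows that $\E h_u\le5r_J+8Jw_jr_j$.

Define a distribution $\pi$ on arms as follows. With probability $w_j$ use the distribution of Lemma~\ref{lem:explore} for $g$ and $N=2^j$. Otherwise play a minimizer of $g$. Then $\langle\pi,g\rangle-\min g\le w_jr_j$, and so
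\begin{equation}\label{eq:bayes}
\langle\pi,g\rangle-\E f_u(u)\le5r_J+9Jw_jr_j.
\end{equation}
If $h_u\ge5r_j$, then Lemma~\ref{lem:explore} gives $\|f_u-g\|_\pi^2\ge w_j2^{-j}/16$. Hence $D^2:=\E\|f_u-g\|_\pi^2\ge w_j^22^{-j}/16$. Since $\kappa\le1$,
\[
w_jr_j\le C\big(w_j2^{-j/2}\big)^\kappa\le C(4D)^\kappa.
\]

\textit{Step 4: the noise.} By admissibility and Lemma~\ref{lem:hell},
\[
|f_u(a)-g(a)|\le2\eps_1+6\big(H^2(P_{u,a},\bar P_a)\big)^{1/q}.
\]
Let $I=\sum_a\pi(a)I_a$. Minkowski's inequality, and Jensen's inequality for the power $2/q\le1$, give
\[
D\le2\eps_1+6I^{1/q}\le2\eps_1+6\iota^{1/q}(1+I/\iota)\le8\eps_1(1+I/\iota).
\]
Thus $w_jr_j\le32C\eps_1^\kappa(1+I/\iota)$. Also $5r_J\le5C(2/T)^{\kappa/2}\le8C\eps_1^\kappa$. By \eqref{eq:bayes}, the left side of \eqref{eq:move} averages to at most $\frac{296}{300}\rho(1+I/\iota)$. By \eqref{eq:gain}, the right side averages to at least $\rho(1+I/\iota)$. The difference is at most $-\rho/75$.
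\end{proof}

\begin{theorem}\label{th:few}
Let $\cF$ have at most $m$ competitors, and let Assumptions~\ref{as:heavy} and~\ref{as:rate} hold. Then Algorithm~\ref{alg:few} satisfies
\[
\frac1T\E\cR_T^+=O\big(\ell\,C\eps_1^{\,2(1-\beta)}\big).
\]
It is enough that Assumption~\ref{as:rate} holds with $\E\cR_N$ in place of $\E\cR_N^+$.
\end{theorem}

\begin{proof}
Let $u\in\cU$ minimize $\sum_tf_t$. Write $\E_t$ for the expectation given the first $t-1$ rounds, and put $\psi_t=1-\E_t[x_t(u)/x_{t+1}(u)]$. Since $(1-\psi)e^\psi\le1$, the process
\[
\frac{x_1(u)}{x_{t+1}(u)}\exp\Big(\sum_{s\le t}\psi_s\Big)
\]
is a supermartingale that starts at one. Its first factor is at least $1/m$. So $\E\exp(\sum_t\psi_t)\le m$, and Jensen's inequality gives $\E(\sum_t\psi_t)^+\le\ln(1+m)\le2\iota T$. By Lemma~\ref{lem:move},
\[
\cR_T\le\rho T+\frac{8\rho}\iota\sum_t\psi_t+\sum_t\big(f_t(A_t)-\E_tf_t(A_t)\big).
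\]
The last sum is a martingale with variance at most $T$. Hence $\E\cR_T^+\le17\rho T+\sqrt T\le18\rho T$. Assumption~\ref{as:rate} was used only in Lemma~\ref{lem:explore}, through the first part of Lemma~\ref{lem:hull}.
\end{proof}

As an illustration we return to convex losses. Bakhtiari, Jamieson, Lattimore and Ratliff \cite{BJLR} prove regret $\widetilde O(d^{3/2}\sqrt N)$ for adversarial convex losses with values in $[0,1]$ on a convex body in $\R^d$, observed with light-tailed noise.

\begin{corollary}
For convex losses $f_t:\cS\to[-\frac12,\frac12]$ on a convex body $\cS\subset\R^d$, under Assumption~\ref{as:heavy}, there is a strategy with expected regret $\widetilde O\big(d^{\frac32+\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}+d^{\frac32}\Delta T\big)$.
\end{corollary}

\begin{proof}
After an affine map, $\cS$ lies between the centered balls of radii $1$ and $d$. On $\cS'=(1-1/T)\cS$ the losses are $T$-Lipschitz, and restricting the competitor to $\cS'$ costs at most $1$. Let $\cA$ be a $T^{-3}$-net of $\cS'$ with $\ln|\cA|=O(d\ln(dT))$. Run the method of \cite{BJLR} on $\cS'$ with sign feedback and round its points to $\cA$. Each mean changes by at most $T^{-2}$. For $N\le T$ the law of the run therefore changes by at most $1/T$ in total variation, and the regret by $O(1)$. Apply Theorem~\ref{th:few} with $\beta=1/2$ and $C=\widetilde O(d^{3/2})$.
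\end{proof}

This replaces the powers $1/2$ and $2/3$ of \cite{Dorn} in \eqref{eq:pattern} by the power $1$. For minimizing one fixed convex function, the corresponding power of the accuracy is obtained in \cite{OnePoint}, with a better dependence on $d$.

\section{Batched clipping for arbitrary classes}\label{sec:batch}

When $\ln m$ is large we use $\mathsf B_N$ as a black box, and build each sign for it from a batch of clipped observations. Put
\[
\lambda=T^{\frac1{1+2\alpha}},\qquad N=\Big\lfloor\frac1{420\,\ell\,\eps_2^2}\Big\rfloor,\qquad b=\Big\lfloor\frac TN\Big\rfloor .
\]
If $N=0$, the agent plays arbitrarily.

\begin{algorithm}[H]
\caption{Batched clipping}\label{alg:batch}
\begin{algorithmic}[1]
\REQUIRE Strategy $\mathsf B_N$, batch length $b$, clipping level $\lambda$.
\FOR{$s=1,\dots,N$}
\STATE Get an arm $a_s$ from $\mathsf B_N$ and play it for $b$ rounds.
\STATE Let $W_s$ be the average of $\clip(Y_t,\lambda)$ over these rounds.
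\STATE Give $\mathsf B_N$ a random sign $Z_s$ with mean $\clip(W_s,1)$.
\ENDFOR
\STATE Play arbitrarily in the remaining $T-bN<N$ rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:batch}
Under Assumptions~\ref{as:heavy} and~\ref{as:rate}, for any number of arms, Algorithm~\ref{alg:batch} satisfies
\[
\frac1T\E\cR_T^+=O\big(\sqrt\ell\,C\eps_2^{\,2(1-\beta)}\big).
\]
\end{theorem}

\begin{proof}
If $N=0$, the claim follows from $\cR_T\le T$. Otherwise $\eps_2<1/20$ and $b\ge T/(2N)\ge210\,\ell\,T\eps_2^2\ge210\,\ell\lambda$. Let $g_s\in\cG$ be the average of $f_t$ over batch $s$.

Condition on the past and on $a_s$. By \eqref{eq:bias}, $|\E W_s-g_s(a_s)|\le4\eps_2\le1/4$. A clipped observation has second moment at most $\lambda\E|Y_t|\le2\lambda$. Bernstein's inequality gives
\[
\Prob(|W_s|>1)\le\Prob(|W_s-\E W_s|>1/4)\le2e^{-b/(70\lambda)}\le2(eT)^{-3}.
\]
Since $|W_s|\le\lambda\le T$, the second clipping moves the mean by at most $1/T\le\eps_2$. So $Z_s$ has conditional mean $g_s(a_s)+e_s$ with $|e_s|\le5\eps_2$.

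Compare the law of $(a_s,Z_s)_{s\le N}$ with its law under exact sign feedback for $(g_s)$. The logarithm of the likelihood ratio is at most
\[
\sum_{s=1}^N\frac{Z_se_s}{1+Z_sg_s(a_s)}.
\]
Each term is at most $10\eps_2$ in absolute value. Under the true law its conditional mean is $e_s^2/(1-g_s(a_s)^2)$, and these means sum to less than one. By the Azuma--Hoeffding inequality, the sum exceeds $2$ with probability at most $\exp(-1/(200N\eps_2^2))\le1/T$.

By Lemma~\ref{lem:hull}, the expected positive part of the regret of $(a_s)$ on $(g_s)$ is therefore at most $2e^2CN^\beta+N/T\le16CN^\beta$. Hence $\E\cR_T^+\le16\,CTN^{-\kappa/2}+N$. Finally, $N\ge1/(840\,\ell\,\eps_2^2)$, and $N\le\eps_2^{-2}\le T\eps_2\le T\eps_2^\kappa$ because $\eps_2^3\ge1/T$.
\end{proof}

In a stochastic environment all $g_s$ equal the same $f\in\cF$. So the theorem also holds when both Assumption~\ref{as:rate} and the conclusion are restricted to stochastic environments.

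\section{Lower bounds}\label{sec:lower}

\subsection{The upper bounds are tight}

Take instances $v\in[K]$, with strings $\sigma^v\in\{-1,1\}^L$ and small numbers $\eta,\gamma>0$. Say that $y\in\{-1,1\}^L$ \emph{opens} $v$ if $\langle\sigma^v,y\rangle\ge\eta L/2$. The class $\cF=\{f^v:v\in[K]\}$ has four kinds of arms:
\begin{equation}\label{eq:class}
\begin{array}{ll}
\text{a \emph{safe} arm } o: & f^v(o)=-\eta,\\[2pt]
\text{\emph{claims} } u\in[K]: & f^v(u)=-\eta-\gamma\ \text{ if }u=v,\quad f^v(u)=\frac12\ \text{ otherwise},\\[2pt]
\text{\emph{probes} } i\in[L]: & f^v(i)=\eta\,\sigma_i^v,\\[2pt]
\text{\emph{table arms} } (y,B),\ B\subset[K]: & f^v(y,B)=\frac12\,\ind\{y\text{ opens }v\}\,\ind\{v\in B\}.
\end{array}
\end{equation}
Probes and table arms are never better than the safe arm, so there are at most $K+1$ competitors.

Under sign feedback, one pull of each probe gives a string that opens $v$, and the table then reveals $v$. An adversary can disturb this by switching instances. But every round spent on another instance is expensive for the claim $v$, and this pays for the disturbance. Heavy-tailed noise can instead make a probe reveal $\sigma_i^v$ exactly with probability $\eta^q$, and nothing otherwise. The agent then needs about $\min\{\ln K,1/\eta\}$ revealed coordinates. These two terms produce the two terms of $\eps_*$.

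\begin{theorem}\label{th:lower}
There are absolute constants $C_0,T_0$ with the following property. Let $C\ge C_0$, $T\ge T_0$ and $m\ge T^3$. Then there is a finite class with at most $m$ competitors such that:
\begin{enumerate}
\item under sign feedback, for \emph{every} horizon $N\ge1$, some strategy has $\E\cR_N^+\le CN^\beta$ on all sequences from the class;
\item every strategy has, in some stochastic environment that satisfies Assumption~\ref{as:heavy},
\[
\frac1T\E\cR_T=\Omega\Big(\frac1\ell\min\big\{1,C\eps_*^{\,2(1-\beta)}\big\}\Big).
\]
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{th:few} and~\ref{th:batch}, and the bound $\cR_T\le T$, this proves \eqref{eq:main}.

\subsection{Stochastic rates do not transfer}

The class \eqref{eq:class} has far more arms than competitors. By Theorem~\ref{th:few}, an adversarial $\sqrt T$ rate cannot lose a power of $T$ relative to \eqref{eq:pattern} when the number of arms is polynomial. A stochastic rate can.

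\begin{theorem}\label{th:stoch}
For every $\alpha\in(0,1]$ and all $T\ge T_1(\alpha)$ there is a class on at most $T^7$ arms such that:
\begin{enumerate}
\item under sign feedback, for every $N\ge1$, some strategy has $\E\cR_N\le4\sqrt N$ in all stochastic environments;
\item every strategy has $\E\cR_T=\Omega\big(T^{\frac{2+\alpha}{2+3\alpha}}/\ell^2\big)$ in some stochastic environment that satisfies Assumption~\ref{as:heavy} with $\Delta=0$.
\end{enumerate}
\end{theorem}

This exponent exceeds $1/(1+\alpha)$ for every $\alpha$. For stochastic problems with polynomially many arms and finite variance, the worst exponent thus lies between $3/5$ and $2/3$. We do not determine it.

\section{Missing proofs of lower bounds section}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:lower}}

\textbf{Parameters.} Let $\eps_0=\min\{((\ln m)/T)^{1/q},\,T^{-1/(q+1)}\}$, so that $\eps_*=\Delta+\eps_0$. Put
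\[
\eta=\tfrac18\max\{\Delta,\eps_0\},\qquad
M=\begin{cases}\lfloor4T\eta^q\rfloor&\text{if }\Delta<\eps_0,\\0&\text{otherwise.}\end{cases}
\]
Then $\eta\ge\eps_*/16$, $\ T^{-1/2}/8\le\eta\le1/8$, and $M\le\min\{(\ln m)/16,\,1/\eta\}$.

Let $L$ be the least power of two with $\eta^2L\ge128\ell$, and put $K=2^M\cdot32TL$. Since $L\le2^{14}T\ell$, $2^M\le m^{1/16}$ and $m\ge T^3$, we have $K+1\le m$ for $T\ge T_0$. Let $S$ and $N_0$ be the least powers of two with
\[
S\ge256(\ln K+4),\qquad N_0\ge\max\{128(L+S),\,(\eta L+S)^2\}.
\]
Then $S=O(\ell/\eta)$ and $N_0=O(\ell^2/\eta^2)$. Finally, for a small absolute constant $c_0\le1/768$, put
\begin{equation}\label{eq:gap}
\gamma=c_0\min\{1,CN_0^{\beta-1}\}=\Omega\big(\ell^{-1}\min\{1,C\eps_*^\kappa\}\big).
\end{equation}

\begin{lemma}\label{lem:code}
The strings $\sigma^1,\dots,\sigma^K$ can be chosen so that the following holds. For every $y$, and every assignment of signs to $M$ of the coordinates, fewer than $4L$ instances both agree with the assignment and are opened by $y$.
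\end{lemma}

\begin{proof}
Choose the strings uniformly and independently. Since $M\le1/\eta\le\eta L/4$, Hoeffding's inequality shows that one string has both properties with probability at most $2^{-M}e^{-\eta^2L/32}\le2^{-M}(eT)^{-4}$. The number of such strings is binomial with mean at most $0.6L$. It reaches $4L$ with probability at most $(0.6e/4)^{4L}<16^{-L}$. There are at most $2^L3^L$ choices of $y$ and the assignment.
\end{proof}

Fix such strings, and let $\cF$ be the class \eqref{eq:class}.

\medskip\noindent\textbf{Regret under heavy tails.} Draw $v$ uniformly and take $f_t=f^v$ for all $t$. All arms other than probes return their means without noise.

If $\Delta<\eps_0$, probe $i$ returns $\xi_t\eta^{1-q}\sigma_i^v$, where the $\xi_t$ are independent Bernoulli variables with mean $\eta^q$. This observation has mean $\eta\sigma_i^v$ and $p$-th absolute moment $\eta^{q+p(1-q)}=1$. If $\Delta\ge\eps_0$, the adversarial noise $-\eta\sigma_i^v$ makes every probe return zero, and we set $\xi_t=0$. In both cases Assumption~\ref{as:heavy} holds, and $\sum_t\xi_t\le M$ with probability at least $3/4$ by Markov's inequality.

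Fix such a sequence $(\xi_t)$ and the randomness of the agent. Consider a modified run in which all table arms return $0$ and all claims return $1/2$. It coincides with the real run until the agent pulls the claim $v$ or a table arm whose string opens $v$. Call such a pull a \emph{hit}.

The modified run is a decision tree that reads at most $M$ coordinates of $\sigma^v$. Pad it to read exactly $M$ distinct coordinates, so that it has $2^M$ leaves. Each leaf determines at most $T$ pulled arms. By Lemma~\ref{lem:code}, each of these arms is a hit for at most $4L$ instances that reach the leaf. So a hit occurs for at most $2^M\cdot4TL=K/8$ instances.

With probability at least $\frac34\cdot\frac78>\frac12$ the agent therefore never pulls the claim $v$, and loses at least $\gamma$ in each round. Hence $\E\cR_T\ge\gamma T/2$ for some $v$. With \eqref{eq:gap}, this is part~2.

\medskip\noindent\textbf{Regret under sign feedback.} Let $f_t=f^{v_t}$ be an arbitrary sequence. A \emph{search} runs on a time interval whose length is a power of two and at least $N_0$. It has two stages.
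\begin{enumerate}
\item Split the first half of the interval into $L$ equal blocks. In a uniformly random round of block $i$, pull probe $i$ and call the answer $y_i$.
\item Split the second half into $S$ equal blocks. In a uniformly random round of block $s$, pull $(y,B_s)$ for a uniformly random $B_s\subset[K]$, and call the answer $z_s$. Output a maximizer $u$ of the score $\sum_sz_s(2\cdot\ind\{u\in B_s\}-1)$.
\end{enumerate}
A search uses $L+S$ rounds of the interval. Against any fixed arm, their regret is at most
\begin{equation}\label{eq:cost}
(2\eta+\gamma)L+S\le2\sqrt{N_0}+\gamma N_0.
\end{equation}

\begin{lemma}\label{lem:search}
If $v_t\ne v$ in at most a fraction $1/16$ of the interval, then the search outputs $v$ with probability at least $0.96$.
\end{lemma}

\begin{proof}
In each half the fraction is at most $1/8$. The $y_i$ are independent signs with $\E\langle\sigma^v,y\rangle\ge\frac34\eta L$. So $y$ opens $v$ except with probability $e^{-\eta^2L/32}\le e^{-4}$.

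Fix such a $y$. Each score is a sum of $S$ independent signs. Given the chosen round $t$, a term of the score of $u$ has mean $\frac14\ind\{v_t=u,\ y\text{ opens }u\}$. So the score of $v$ has mean at least $7S/32$, and every other score has mean at most $S/32$. By Hoeffding's inequality, some score is on the wrong side of $S/8$ with probability at most $Ke^{-9S/2048}\le e^{-4}$.
\end{proof}

If $N\le N_0$, always play the safe arm. The regret is at most $\gamma N\le CN^\beta$.

If $N>N_0$, use epochs $j=0,1,\dots$ of lengths $n_j=2^jN_0$, the last one cut at the horizon. Split epoch $j$ into $k_j=2^{\lfloor j/2\rfloor}$ equal intervals, run a search on each, and let $\hat v_j$ be the most frequent output. Draw the rounds of the searches in advance, and call the other rounds \emph{free}. In the free rounds of epoch $j$, run a fresh copy of Exp3.P on two arms: the safe arm and the claim $\hat v_{j-1}$. Here $\hat v_{-1}$ is arbitrary.

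For two arms and $n$ rounds, Exp3.P can be tuned so that, for all $\delta\in(0,1)$, its realized regret is $O(\sqrt n\,(1+\ln\frac1\delta))$ with probability at least $1-\delta$ \cite[Theorem 3.2]{BC}. Passing from realized losses to their means adds martingale terms of order $\sqrt n$. So the positive part $Q_j$ of its regret in epoch $j$ satisfies $\E Q_j=O(\sqrt{n_j})$.

Let $\Lambda_j(a)$ be the sum of $f_t(a)+\eta$ over the free rounds of epoch $j$, so that $\Lambda_j(o)=0$. Let $a^*$ be a best competitor. By \eqref{eq:cost},
\begin{equation}\label{eq:decomp}
\cR_N\le\sum_j\Big(k_j(2\sqrt{N_0}+\gamma N_0)+Q_j+d_j\Big),\qquad d_j=\min\{0,\Lambda_j(\hat v_{j-1})\}-\Lambda_j(a^*).
\end{equation}
If $a^*=o$, then all $d_j\le0$. Suppose that $a^*$ is a claim $v$. Then always $d_j\le\gamma n_j$, and $d_j\le0$ if $\hat v_{j-1}=v$.

Call a complete epoch \emph{dirty} if $v_t\ne v$ in more than $n_j/64$ of its rounds, and \emph{clean} otherwise. Searches use at most $n_j/128$ rounds of an epoch. So in a dirty epoch $\Lambda_j(v)\ge n_j/256-\gamma n_j\ge2\gamma n_j$, and $d_j\le-\gamma n_{j+1}$. In all cases
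\[
d_j\le\gamma n_j\ind\{\hat v_{j-1}\ne v\}-\gamma n_{j+1}\ind\{j\text{ is dirty}\}.
\]
Summing over $j$ gives
\[
\sum_jd_j\le\gamma N_0+\sum_{j\text{ clean}}\gamma n_{j+1}\ind\{\hat v_j\ne v\}.
\]
In a clean epoch at least $3/4$ of the intervals satisfy the condition of Lemma~\ref{lem:search}. The searches are independent, and on average at least $0.72k_j$ of them output $v$. By Hoeffding's inequality, $\Prob(\hat v_j\ne v)\le e^{-k_j/11}$. Hence $\E(\sum_jd_j)^+=O(\gamma N_0)$.

Every epoch that begins within the horizon has $n_j\le2N$. So \eqref{eq:decomp} gives
\[
\E\cR_N^+=O\big(\sqrt N+\gamma N_0\sqrt{N/N_0}\big)=O\big(\sqrt N+c_0CN^\beta\big),
\]
where we used $\gamma N_0\le c_0CN_0^\beta$ and $\beta\ge1/2$. This is at most $CN^\beta$ when $c_0$ is small and $C_0$ is large. Part~1 follows. \qed

\subsection{Proof of Theorem~\ref{th:stoch}}

\textbf{The class.} We replace the table by a hidden graph of polynomial size that computes $\langle\sigma,y\rangle$. Put
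\[
\eta=(4T)^{-1/(q+1/2)}=(4T)^{-\frac{2\alpha}{2+3\alpha}},\qquad L=\lceil1/\eta\rceil,\qquad\tau=3\sqrt{L\ell},\qquad R=c_1\ell^2/\eta,\qquad\gamma=1/R,
\]
where $c_1$ is a large absolute constant. A \emph{state} is an integer triple $(i,z,h)$ with $0\le i\le L$, $|z|\le i$ and $h\in[T^3]$. We call $i$ its depth. For large $T$ there are at most $T^4$ states. An instance consists of:
\begin{itemize}
\item a string $\sigma\in\{-1,1\}^L$ and a number $v\in[T^2]$;
\item a function $\phi$ from pairs (state, sign) to $[T^3]$;
\item an injective labelling of the states by $[T^6]$, in which the root $(0,0,1)$ has label $1$.
\end{itemize}
For $w\in[T^6]$ and $b\in\{-1,1\}$ define a word $\omega(w,b)$ as follows. If $w$ labels $(i,z,h)$ with $i<L$, the word is the label of $(i+1,\,z+b\sigma_{i+1},\,\phi(i,z,h,b))$. If $w$ labels $(L,z,h)$ with $z\ge\tau$, the word is $v$. In all other cases it is $0$.

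Probe $i\in[L]$ has mean $\eta\sigma_i$. Claim $u\in[T^2]$ has mean $-\eta-\gamma\ind\{u=v\}$. For each binary digit of each word $\omega(w,b)$ there is an arm whose mean is half of that digit. For large $T$ there are at most $T^7$ arms, and all means lie in $[-\frac12,\frac12]$.

\medskip\noindent\textbf{Regret under sign feedback.} Let $s=2k+1\le\eta^{-2}$. The expected majority of $s$ independent signs with mean $\theta$ has derivative $s\binom{2k}k4^{-k}(1-\theta^2)^k$ in $\theta$. This is at least $\sqrt s/3$ on $[0,\eta]$.

Take the least odd $s\ge324\,\ell/(\eta^2L)$, which is at most $\eta^{-2}$ for large $T$. Pull each probe $s$ times, and let $y_i$ be the majority of its answers. Then $\E\langle\sigma,y\rangle\ge L\eta\sqrt s/3\ge2\tau$, so $\langle\sigma,y\rangle\ge\tau$ except with probability $e^{-9\ell/2}$. Follow the path $y$ from the root and read the final word. This takes $L+1$ words of $O(\ell)$ digits, and $O(\ell)$ pulls per digit make all readings correct with probability at least $0.95$. The whole search finds $v$ with probability at least $0.9$. Its regret is $O(\eta sL+L\ell^2)$, which is at most $R$ if $c_1$ is large.

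If $N\le R^2$, play any claim. The regret is at most $\gamma N\le\sqrt N$. Otherwise repeat the search $r=\lceil\sqrt N/R\rceil$ times and then play the most frequent output, stopping whenever the horizon is reached. The expected regret is at most
\[
rR+e^{-r/4}\gamma N\le(2+re^{-r/4})\sqrt N\le4\sqrt N.
\]

\medskip\noindent\textbf{Regret under heavy tails.} Draw $\sigma$, $v$, $\phi$ and the labelling uniformly and independently. Probe $i$ returns $\xi_t\eta^{1-q}\sigma_i$, where the $\xi_t$ are independent Bernoulli variables with mean $\eta^q$. The other arms have no noise. Since $4T\eta^q=\eta^{-1/2}\le\sqrt L$, with probability at least $3/4$ at most $\sqrt L$ coordinates of $\sigma$ are revealed. We help the agent by showing the whole word $\omega(w,b)$ when it pulls one of its digits.

Call a label \emph{known} if it is $1$ or has been returned as the label of a successor. Define an ideal run in which probes behave as above, all claims return $-\eta$, and repeated word queries get their earlier answers. A new query $(w,b)$, with $w$ known and of depth less than $L$, returns a uniformly random label among those other than $1$ that have not appeared in any query or answer. All other word queries return $0$. In this run the known labels form a tree, so each has a unique sign path from the root.

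In the real run, expose $\phi$ and the labels only when they are needed. Given $\sigma$, $v$ and everything exposed, a new value of $\phi$ is uniform, and the unexposed states are labelled by a uniform injection into the labels that have not appeared. So the two runs can be coupled to agree until one of the following events occurs:
\begin{enumerate}
\item the agent queries a label that is not known but belongs to a state;
\item a new value of $\phi$ equals an earlier one;
\item the agent queries a known label of depth $L$ whose path $y$ has $\langle\sigma,y\rangle\ge\tau$;
\item the agent pulls the claim $v$.
\end{enumerate}
In each round, event~1 has probability at most $T^4/(T^6-2T-1)$ and event~2 has probability at most $T^{-2}$. Given the ideal history, $v$ and the unrevealed coordinates of $\sigma$ are still uniform. So event~4 has total probability at most $1/T$. If at most $\sqrt L$ coordinates are revealed, event~3 has total probability at most $T\exp(-(\tau-\sqrt L)^2/(2L))\le Te^{-2\ell}$.

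Hence, with probability at least $3/4-O(1/T)\ge1/2$, the agent never pulls the claim $v$. For some instance, $\E\cR_T\ge\gamma T/2=\Omega\big(T^{\frac{2+\alpha}{2+3\alpha}}/\ell^2\big)$. \qed

\begin{thebibliography}{99}\small

\bibitem{ADT} R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.

\bibitem{BJLR} A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

\bibitem{BB} S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS, 2020. arXiv:2002.10809.

\bibitem{BC} S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Foundations and Trends in Machine Learning 5(1), 2012.

\bibitem{BCL} S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Transactions on Information Theory 59(11), 2013.

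\bibitem{CCDFGS} A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, D. Spielman. Exponential algorithmic speedup by a quantum walk. STOC, 2003.

\bibitem{Dorn} Y. Dorn, N. Kornilov, N. Kutuzov, A. Nazin, E. Gorbunov, A. Gasnikov. Implicitly normalized forecaster with clipping for linear and non-linear heavy-tailed multi-armed bandits. arXiv:2305.06743, 2023.

\bibitem{FGH} D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.

\bibitem{FRSS} D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.

\bibitem{GLSS} D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. ICALP, 2019.

\bibitem{HW1} S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597, 2024.

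\bibitem{HW2} S. Hanneke, K. Wang. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200, 2026.

\bibitem{HDH} J. Huang, Y. Dai, L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. ICML, 2022.

\bibitem{LG} T. Lattimore, A. Gy\"orgy. Mirror descent and the information ratio. COLT, 2021.

\bibitem{SYKL} H. Shao, X. Yu, I. King, M. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS, 2018.

\bibitem{OnePoint} Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.

\bibitem{TSJ} A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.

\bibitem{YJAZ} C. Ye, Y. Jin, A. Agarwal, T. Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486, 2025.

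\bibitem{ZHYW} H. Zhong, J. Huang, L. Yang, L. Wang. Breaking the moments condition barrier: no-regret algorithm for bandits with super heavy-tailed payoffs. NeurIPS, 2021.

\end{thebibliography}

\end{document}
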